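# How Much Noise Does a Gradient Need? A Sharp Cut Criterion for Stochastic Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient estimator of Schulman, Heess, Weber and Abbeel tolerates a discontinuous cost, provided that a stochastic node blocks every path from the parameter to that cost. We determine how far this requirement can be relaxed. To each graph we attach a number $\Delta$, its *slack*, defined as a difference of two vertex cuts. The blocking requirement is the case $\Delta=\infty$. For almost every choice of smooth node functions, slack two gives an unbiased single-run estimator for every bounded black-box cost. Its $q$-th moment is finite for all $q<(\Delta+1)/2$. On every graph we construct an open set of instances on which these guarantees cannot be improved. The estimator chooses at random, in each run, where to block the parameter. It attains the optimal exponent by rounds of polynomial-time linear algebra, although the exponent itself is NP-hard to compute.

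## 1 Introduction

Many objectives end in a step that cannot be differentiated, such as a 0–1 loss, a call to a simulator, or a human rating. Stochastic computation graphs [1] handle such a cost when the parameter reaches it only through stochastic nodes. This is the content of Condition 1 of [1], and it can be checked from the graph alone. One unblocked path is enough to lose the guarantee.

An unblocked path need not be fatal. If a change in the parameter can be cancelled by moving the noise, integration by parts yields a weight that plays the role of the score [2, 3, 4]. This weight involves the inverse of a Jacobian, and its validity is usually secured by assuming that the Jacobian is sufficiently nondegenerate. In a network, the Jacobian is a sum of products along paths. It degenerates in many ways, and only some of them matter. To our knowledge, no earlier result says which graphs admit a valid estimator, or how heavy its tails must be.

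This article makes the following contributions:

- We define the slack $\Delta$ of a graph. For generic node functions and $\Delta\ge2$, we give an unbiased estimator with all moments of order below $(\Delta+1)/2$. It reduces to the estimator of [1] when $\Delta=\infty$.
- We prove a matching lower bound on every graph. It covers all estimators, linear or not, that use a fixed number of runs and know everything except the cost.
- We find the corresponding threshold for derivatives of every order.
- We show that $\Delta$ is NP-hard to compute. The estimator does not need to know it.

In practice, the estimator treats a growing part of the graph as if it belonged to the black box. It stops once the inputs of that part can be held fixed by a well-conditioned change of the noise. Section 4 gives the procedure.

## 2 Preliminaries

### 2.1 Gradient Estimators for a Single Map

Let $z$ have density $p(z;\theta)$, let $y=y(\theta,z)$ be smooth, and put $L_f(\theta)=\mathbb E_\theta[f(y)]$. Suppose that a vector field $V$ on the noise space satisfies
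$$\partial_\theta y+V\cdot\nabla_z y=0. \tag{1}$$
A formal integration by parts gives
$$L_f'(\theta)=\mathbb E_\theta\big[f(y)\,\big(\partial_\theta\log p+V\cdot\nabla_z\log p+\operatorname{div}_zV\big)\big]. \tag{2}$$
The choice $V=0$, when available, is the score function estimator. The least-norm solution of (1) gives a Malliavin weight [2]. Inverting a square block of $\nabla_zy$ gives the generalized likelihood ratio estimator [3].

The classical obstruction appears for $y=\theta+z_1^2+\dots+z_N^2$ with Gaussian $z$. Near the moving edge of its support, the density of $y$ behaves like $(y-\theta)^{N/2-1}$. For $N\ge3$, its score has a finite $q$-th moment exactly when $q<N/2$. The same exponent governs a fold at the edge of the image of any smooth map, and we claim no novelty for that case. Our question is what replaces $N$ when the map is computed by a graph.

### 2.2 Screens and Slack

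Consider a stochastic computation graph with a scalar input $\theta$, real-valued nodes, and one cost node $f$. Let $S$ be the set of stochastic nodes and $Y$ the set of parents of $f$, with $\theta\notin Y$. A directed path is *deterministic* if all its nodes after the first are deterministic. Let $D$ be the set of deterministic nodes, other than $f$, that have a deterministic path to $f$. Put $n=|D|$.

Node $v$ has value $x_v$, and $x_w=g_w(x_{\mathrm{pa}(w)})$ for $w\in D$. We write $z=x_S$ and $y=x_Y$. The product of the conditional densities of the stochastic nodes is $p(z;\theta)$. An *instance* consists of the functions $g_w$ and the density $p$. The cost is any bounded Borel function of $y$. We differentiate at $\theta=0$, and expectations without a subscript are taken there.

> **Definition 1 (Slack).** A *screen* is a set $C\subseteq S\cup D$ that meets every deterministic path from $S$ to $f$. It *leaks* if some deterministic path from $\theta$ to $f$ avoids it. Let $\mu$ be the least size of a screen. Let $\mu_\theta$ be the least size of a leaking screen, or $\infty$ if there is none. The *slack* of the graph is
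> $$\Delta=\mu_\theta-\mu.$$

The set $S$ is a screen, and it leaks whenever $\theta$ has a deterministic path to $f$. So $\Delta=\infty$ exactly when all paths from $\theta$ to the cost are blocked in the sense of [1].

> **Condition 1 (Regularity).** Each $g_w$ is smooth, with bounded derivatives of every positive order. The density $p$ is smooth and positive. For $|\theta|\le1$, every derivative of $\log p$ of positive order in $(\theta,z)$ is bounded by a polynomial in $|z|$. Also $p(z;\theta)\le\bar p(z)$, where $\int(1+|z|)^k\bar p\,dz<\infty$ for every $k$.

All instances below satisfy this condition. A positive result also needs a genericity assumption, since a node could simply ignore its noisy parents. Let $E$ be the set of edges $(v,w)$ with $w\in D$ and $v\ne\theta$. The *tilt* of an instance by $\xi\in\mathbb R^E$ replaces $g_w$ with
$$g_w+\sum_{v:\,(v,w)\in E}\xi_{vw}x_v .$$
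A tilt adds no edges. It may change $p$, because nodes of $D$ may feed stochastic nodes. When we speak of tilts, we assume that one envelope $\bar p$ serves for each bounded set of $\xi$. This holds, for example, for Gaussian nodes of fixed variance whose means are computed by nodes with bounded derivatives.

### 2.3 Simple Examples

**(1) One node.** If $y$ reads $\theta$ and $N\ge1$ stochastic nodes, then $\Delta=N-1$.

**(2) A layered generator.** Take fully connected layers of widths $n_0,\dots,n_L$. Layer $0$ is noise, the cost reads layer $L$, and $\theta$ enters at layer $j\ge1$. Every screen contains a whole layer, so
$$\Delta=\min_{i<j}n_i-\min_i n_i .$$
Widths $(100,512,96,784)$ with $j=1$ give slack $4$, although $y$ has no density. Widths $(1000,2,100,1)$ with $j=2$ give slack $1$. Comparing the dimensions of $z$ and $y$ therefore says little about the slack.

**(3) A diamond.** Two nodes $u,v$ each read $\theta$ and the same five stochastic nodes, and $y$ reads $u$ and $v$. Here $\Delta=4$, so Theorem 1 below gives finite variance. Both obvious ways of using (2) can fail:

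- Holding $u$ and $v$ fixed amounts to letting the cost read them. That graph has slack $3$, and Theorem 2 gives instances with infinite variance.
- Holding only $y$ fixed by the least-norm field fails when $u=z_1+\theta$, $v=z_2$, and $y=u^2+v^2$ near the origin. There $\operatorname{div}V=-u/(u^2+v^2)$, which is not square integrable.

This suggests letting the nodes that are held fixed depend on the sample.

## 3 Main Results on Graphs with Unblocked Paths

### 3.1 Gradient Estimators

Algorithm 1 in Section 4 takes one run of the graph and returns a random weight $H$. It never evaluates $f$.

**Theorem 1.** *Let $\Delta\ge2$. For every instance and Lebesgue-almost every tilt, Algorithm 1 stops almost surely, and its number of rounds has an exponential tail. For every bounded Borel cost $f$, the function $L_f$ is differentiable at $0$, and*
$$L_f'(0)=\mathbb E[f(y)H],\qquad \mathbb E|H|^q<\infty\quad\text{for all }1\le q<\frac{\Delta+1}{2}.$$

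**Proof:** See Appendix A.

Taking $f=1$ shows that $\mathbb EH=0$, so a constant baseline may be subtracted from the cost. Sums of costs are handled term by term, and vector parameters coordinate by coordinate.

### 3.2 Lower Bounds

An *$N$-run estimator* $\hat G$ is a measurable function of $N$ independent runs $z^1,\dots,z^N$ at $\theta=0$, their costs $f(y^1),\dots,f(y^N)$, and an independent seed. It may depend on the instance in any way. We call it *unbiased* if, for every indicator function $f$, the derivative $L_f'(0)$ exists and equals $\mathbb E\hat G$.

**Theorem 2.** *For every graph with $\Delta<\infty$, there are node functions $g_w^0$ and a number $\delta>0$ with the following property. Take any instance in which all first and second derivatives of each $g_w-g_w^0$ are bounded by $\delta$.*

*(a) If $\Delta\le1$, then $L_f$ is not differentiable at $0$ for some indicator $f$.*

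*(b) If $\Delta\ge2$, then for every $N$, every unbiased $N$-run estimator satisfies*
$$\sup_{f\ \mathrm{indicator}}\ \mathbb E|\hat G|^{(\Delta+1)/2}=\infty .$$

**Proof:** See Appendix B.

These instances include all small tilts of $g^0$, so they are not confined to the null set excluded in Theorem 1. The two theorems classify all graphs:

| Slack | What the graph guarantees for generic node functions |
|---|---|
| $0$ or $1$ | The gradient need not exist |
| $2$ or $3$ | An unbiased estimator, but no variance bound |
| $4$ or more | An unbiased estimator with finite variance |
| $\infty$ | The estimator of [1], with all moments finite |

In particular, the blocking requirement of [1] is exactly what a graph needs in order to guarantee all moments. Any given moment needs only finite slack.

### 3.3 Higher-Order Derivatives

Section 4 also defines weights $H_r$, with $H_0=1$ and $H_1=H$.

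**Theorem 3.** *Let $r\ge1$ be an integer and let $q\ge1$.*

*(a) Suppose $2r<\Delta+1$. For almost every tilt and every bounded Borel $f$,*
$$L_f(\theta)=\sum_{j=0}^r\frac{\theta^j}{j!}\,\mathbb E[f(y)H_j]+o(|\theta|^r).$$
*Moreover, $\mathbb E|H_r|^q<\infty$ whenever $2rq<\Delta+1$.*

*(b) Take any instance from Theorem 2. If $2r\ge\Delta+1$, then $L_f$ has no expansion of order $r$ for some indicator $f$. If $2rq\ge\Delta+1$, then no weight in $L^q$ gives the $r$-th coefficient for all bounded $f$.*

**Proof:** See Appendices A and B.

Thus a graph guarantees second-derivative weights of finite variance exactly when its slack is at least $8$.

## 4 Algorithms

For $U\subseteq D$, define
$$\partial U=\big(Y\cup\mathrm{pa}(U)\big)\setminus\big(U\cup\{\theta\}\big),\qquad R_U=(S\cup D)\setminus(U\cup\partial U).$$
The nodes of $U$ are treated as part of the black box. Its inputs $\partial U$ are held fixed, and the nodes of $R_U$ may move.

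Let $a_{vw}=\partial g_w/\partial x_v$ for $(v,w)\in E$, and let $a_{vw}=0$ for other pairs. Let $b_w=\partial g_w/\partial\theta$. Define a matrix with rows $R_U$ and columns $D\setminus U$ by
$$(A_U)_{vw}=\mathbf 1[v=w]-a_{vw}.$$

Suppose that $U$ contains no child of $\theta$ and that $A_U$ is injective. Put
$$t=A_U(A_U^\top A_U)^{-1}b_{D\setminus U},\qquad V_U=t_S, \tag{3}$$
where $t$ is extended by zero outside $R_U$. Then $t_w=b_w+\sum_va_{vw}t_v$ for every $w\in D$. For $w\notin U$ this is the identity $A_U^\top t=b_{D\setminus U}$, and for $w\in U$ both sides vanish. These are the equations of forward-mode differentiation. Since $t_Y=0$, the field $V_U$ satisfies (1).

It remains to choose $U$. Let $P_U$ be the coordinate projection of $\mathbb R^{D\setminus U}$ onto $\partial U\cap D$. Let $e(t)=e^{-1/t}$ for $t>0$ and $e(t)=0$ otherwise, and set
$$\chi(t)=\frac{e(t-1)}{e(t-1)+e(2-t)}.$$
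Find a smallest screen by maximum flow. Let $U_0$ be the set of nodes of $D$ that have a deterministic path to $f$ disjoint from this screen.

> **Algorithm 1: Gradient weight from a randomly chosen screen**
>
> Run the graph once. For rounds $k=0,1,2,\dots$, set $\varepsilon=\varepsilon_k=2^{-k}$ and $U=U_0$, and repeat:
>
> 1. Compute $M=(\varepsilon^{-2}A_U^\top A_U+P_U)^{-1}$.
> 2. For each $c\in\partial U\cap D$, toss a coin with heads probability $\chi(4nM_{cc})$.
> 3. If no coin shows heads, stop and keep $U$.
> 4. Otherwise let $c$ be the first node with heads. If $c$ is a child of $\theta$, the round *fails* and the next round begins. If not, add $c$ to $U$.
>
> Let $\pi(\theta,z)$ be the probability of the recorded tosses over all rounds, and let $V=V_U$. Return
> $$H=(\partial_\theta+V\cdot\nabla_z)\log(p\pi)+\operatorname{div}_zV .$$

The coins act as additional stochastic nodes, and $\log\pi$ supplies their score terms as in [1]. For higher orders, put
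$$\mathcal Du=\partial_\theta u+\operatorname{div}_z(uV),\qquad H_r=\mathcal D^r(p\pi)/(p\pi).$$

A round uses at most $n+1$ matrix inversions. The weight $H$ is obtained by automatic differentiation, using second derivatives of the $g_w$. When $\Delta=\infty$, no round fails, $V=0$, and $\pi$ does not depend on $\theta$. Then $H=\partial_\theta\log p$.

The algorithm finds a smallest screen but never a smallest leaking one. That second problem is hard.

**Proposition 1.** *Computing $\Delta$ is NP-hard, even when $|Y|=1$.*

**Proof:** See Appendix C.

## 5 Related Work

The formalism and the blocking requirement come from Schulman et al. [1]. Later work added critics and partial evaluation [5], and extended the framework to higher-order programs [6].

Formula (2) is not ours. It underlies the push-out method [4], Malliavin weights [2], and the generalized likelihood ratio method [3], which Ren and Fu recently extended [7]. Parmas and Sugiyama [8] describe related estimators as flows of probability. The results of [2, 3, 7] are the closest predecessors of Theorem 1. They take nondegeneracy or integrability as a hypothesis, whereas we derive the exact integrability from the graph. Another approach adds surface integrals over the discontinuities [9, 10]. It needs a description of those surfaces, which a black-box cost does not provide.

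Glazer, Hendel and Sodin [11] bound the integrability of a pushforward density by the log-canonical threshold of the Jacobian ideal. Their bound concerns the density under one analytic map and takes all rank drops into account. We study derivatives in a parameter, for which many rank drops are harmless. Folds and genericity under linear perturbations are standard tools of singularity theory [12].

Disjoint paths characterize generic rank and disturbance rejection in structured linear systems [13, 14], and these results suggested the use of cuts here. A rank condition of that kind says whether (1) is solvable at a generic point. It does not control the singularities of the solution, and it already holds in Example 1 with $N=1$. The slack, the randomized screen, the volume bound of Lemma 3, and the matching construction on every graph are, as far as we know, new.

## 6 Conclusion

We have replaced the blocking requirement by a numerical invariant of the graph. It determines how many derivatives of a black-box objective the graph guarantees, and how many moments their estimators have.

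The results concern exponents. The constants depend on the instance and may be large, and particular instances may behave better than their graph guarantees. Theorem 2(b) concerns costs observed on ordinary runs, and does not cover methods that choose where to evaluate the cost. Bounding the constants for specific architectures is a natural next step.

## Appendix A: Proofs of the Upper Bounds

We prove Theorems 1 and 3(a) together. It suffices to consider tilts in a fixed bounded box. Choose $B\ge1$ so that the array $a$ of edge derivatives always lies in $[-B,B]^E$. Constants $C$ and $c_0$ are positive, may change from line to line, and never depend on $\varepsilon$, $k$, $\theta$ or $z$.

### A.1 Screens and Linear Algebra

Call $U\subseteq D$ *attached* if each of its nodes has a path to $f$ inside $U\cup\{f\}$. Call it *exposed* if some path from $\theta$ to $f$ has all its interior nodes in $U$. Supersets of exposed sets are exposed. An attached set that contains a child of $\theta$ is exposed.

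**Lemma 1.** *We have $\mu=\min_U|\partial U|$ and $\mu_\theta=\min_{U\ \mathrm{exposed}}|\partial U|$. The set $U_0$ is attached and has $|\partial U_0|=\mu$. If $\Delta>0$, it contains no child of $\theta$.*

*Proof.* On a deterministic path from $S$ to $f$, the last node outside $U\cup\{f\}$ lies in $\partial U$. So $\partial U$ is a screen, and it leaks if $U$ is exposed.

Conversely, given a screen, let $U$ consist of the nodes of $D$ with a deterministic path to $f$ disjoint from it. This set is attached, and it is exposed if the screen leaks. A node of $\partial U$ outside the screen would also have such a path. That is impossible for a stochastic node, and it would put a deterministic node in $U$. So $\partial U$ is contained in the screen. All the claims follow. ∎

Counting the rows and columns of $A_U$ gives
$$|R_U|-|D\setminus U|=|S|-|\partial U|. \tag{4}$$

For $w\in D\cap R_U$, row $w$ of $A_U$ expresses $\lambda_w$ through $(A_U\lambda)_w$ and the coordinates of $\lambda$ at the children of $w$. Substitution in reverse topological order gives a constant $\Gamma\ge1$ with
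$$|\lambda|^2\le\Gamma^2\big(|A_U\lambda|^2+|P_U\lambda|^2\big). \tag{5}$$
In particular, for $\varepsilon\le1$ the matrix $M$ exists and $\|M\|\le\Gamma^2$. Put $\rho=2\sqrt n\,\Gamma$.

**Lemma 2.** *Let $\varepsilon\le1$.*

*(a) If $M_{cc}\ge1/(4n)$, then some $\lambda$ has $\lambda_c=1$, $|\lambda|\le\rho$ and $|A_U\lambda|\le2\sqrt n\,\varepsilon$.*

*(b) If $M_{cc}\le1/(2n)$ for all $c\in\partial U\cap D$, then $|A_U\lambda|\ge\varepsilon|\lambda|/(\sqrt2\,\Gamma)$ for all $\lambda$.*

*(c) Derivatives of $M$ of order $j$ in $(\theta,z)$ are $O(\varepsilon^{-j})$. At points where the hypothesis of (b) holds, those of $V_U$ are $O(\varepsilon^{-1-j})$.*

*Proof.* (a) The vector $\lambda=Me_c/M_{cc}$ satisfies $\lambda^\top M^{-1}\lambda=1/M_{cc}\le4n$. Apply (5).

(b) By Cauchy–Schwarz, $\lambda_c^2\le M_{cc}\,\lambda^\top M^{-1}\lambda$. Summing over $c$ gives
$$|P_U\lambda|^2\le\tfrac12\big(\varepsilon^{-2}|A_U\lambda|^2+|P_U\lambda|^2\big).$$
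Thus $|P_U\lambda|\le|A_U\lambda|/\varepsilon$, and (5) finishes the proof.

(c) Put $X=A_U/\varepsilon$. The matrices $M$, $XM$ and $XMX^\top$ have norms at most $\Gamma^2$, $\Gamma$ and $1$. We have
$$dM=-M(dX^\top X+X^\top dX)M.$$
So the differential of each of the three matrices is a sum of products of these matrices, $dX$, and their transposes. Hence all their derivatives in $X$ are bounded.

Under the hypothesis of (b), the same argument applies with $P_U$ replaced by $0$. It bounds the derivatives of $X(X^\top X)^{-1}$, which is $\varepsilon$ times the matrix in (3). Finally, $a$ and $b$ are bounded and have bounded derivatives in $(\theta,z)$. The chain rule gives the claim. ∎

### A.2 The Volume of the Failure Set

A *failing chain* is a sequence $U_j=U_{j-1}\cup\{c_j\}$, for $j=1,\dots,m$, in which $c_j\in\partial U_{j-1}\cap D$ and $c_m$ is a child of $\theta$. Every $U_j$ is attached, so $U_m$ is exposed.

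Let $\Omega_\varepsilon$ be the set of $a\in[-B,B]^E$ for which some failing chain has vectors $\lambda^1,\dots,\lambda^m$ with
$$\lambda^j_{c_j}=1,\qquad\|\lambda^j\|_\infty\le\rho,\qquad\|A_{U_{j-1}}\lambda^j\|_\infty\le\varepsilon. \tag{6}$$
By Lemma 2(a), round $k$ can fail only if $a\in\Omega_{2\sqrt n\,\varepsilon_k}$. If $\Delta=\infty$, then $\Omega_\varepsilon$ is empty.

**Lemma 3.** *If $1\le\Delta<\infty$ and $\varepsilon\le1$, then $\operatorname{vol}\Omega_\varepsilon\le C\varepsilon^{\Delta+1}\log^n(2/\varepsilon)$.*

The conditions (6) involve nested matrices and are strongly dependent. We control them together by following the volume of an approximate kernel along the chain.

*Proof.* There are finitely many chains, so fix one. Draw $a$ uniformly from the box. Let $A_j=A_{U_j}$ have $r_j$ rows and $d_j$ columns. Let $\mathcal E_j$ be the event that a vector $\lambda^j$ as in (6) exists. Define the symmetric convex set
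$$K_j=\{\lambda\in\mathbb R^{d_j}:\ \|\lambda\|_\infty\le\rho,\ \|A_j\lambda\|_\infty\le\varepsilon\}.$$

*Step 1: one link of the chain.* Since $c_j\in\partial U_{j-1}$, this node indexes no row of $A_{j-1}$. The rows removed in passing to $A_j$ are exactly its parents in $R_{U_{j-1}}$. Therefore
$$A_{j-1}=\begin{pmatrix}\alpha&A'\\0&A_j\end{pmatrix}.$$
The first column corresponds to $c_j$. The $r_{j-1}-r_j$ entries of $\alpha$ are uniform on $[-B,B]$ and independent of each other and of all other entries.

Put $\tau=1/(2\rho+2)$. On $\mathcal E_j$, the set $(1-\tau)\lambda^j+\tau K_{j-1}$ lies in $K_{j-1}\cap\{\lambda_{c_j}\ge\frac12\}$. Hence
$$\mathbf 1_{\mathcal E_j}\operatorname{vol}K_{j-1}\le C\operatorname{vol}\big(K_{j-1}\cap\{\lambda_{c_j}\ge\tfrac12\}\big).$$
A point $(t,\nu)$ of the last set has $t\in[\frac12,\rho]$, $\nu\in K_j$ and $\|t\alpha+A'\nu\|_\infty\le\varepsilon$. For fixed $(t,\nu)$, this inequality has probability at most $C\varepsilon^{r_{j-1}-r_j}$ over $\alpha$. By Fubini's theorem,
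$$\mathbb E_\alpha\big[\mathbf 1_{\mathcal E_j}\operatorname{vol}K_{j-1}\big]\le C\varepsilon^{r_{j-1}-r_j}\operatorname{vol}K_j .$$
The events $\mathcal E_{j+1},\dots,\mathcal E_m$ do not involve $\alpha$. Applying this bound for $j=1,\dots,m$ in turn gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_m}\operatorname{vol}K_0\big]\le C\varepsilon^{r_0-r_m}\,\mathbb E\operatorname{vol}K_m. \tag{7}$$

*Step 2: the start of the chain.* The set $K_0$ contains a centered cube of side $c_0\varepsilon$. On $\mathcal E_1$ it also contains a point with one coordinate equal to $1$. By convexity,
$$\operatorname{vol}K_0\ge c_0\,\varepsilon^{d_0-1}\quad\text{on }\mathcal E_1. \tag{8}$$

*Step 3: the end of the chain.* Write $U=U_m$ and fix $\lambda$. The rows of $A_m$ are independent. For a row $v$, let $\mathcal N(v)$ be the set of columns that are equal to $v$ or are children of $v$.

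Let $\ell_v$ be the largest $|\lambda_w|$ over the children in $\mathcal N(v)$, or $0$ if there are none. The event $|(A_m\lambda)_v|\le\varepsilon$ has probability at most $\min(1,\varepsilon/\ell_v)$. If $v$ is itself a column, the event is impossible unless $|\lambda_v|\le\varepsilon+nB\ell_v$. In all cases its probability is at most
$$\frac{C\varepsilon}{\max\big(\varepsilon,\ \max_{w\in\mathcal N(v)}|\lambda_w|\big)} .$$

Let $k_w$ be the least nonnegative integer with $|\lambda_w|\le2^{k_w}\varepsilon$. The vectors $(k_w)$ divide $[-\rho,\rho]^{d_m}$ into at most $C\log^n(2/\varepsilon)$ cells. Each cell contributes at most $C\varepsilon^{d_m}2^{\Sigma}$ to $\mathbb E\operatorname{vol}K_m$, where
$$\Sigma=\sum_wk_w-\sum_v\max_{w\in\mathcal N(v)}k_w=\sum_{i=1}^{\lceil\log_2(\rho/\varepsilon)\rceil}\Big(|W_i|-\#\{v:\mathcal N(v)\cap W_i\ne\emptyset\}\Big).$$
Here $W_i=\{w:k_w\ge i\}$, and an empty maximum is $0$.

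The rows that meet $W_i$ form the set $R_U\setminus R_{U\cup W_i}$. By (4), the $i$-th summand equals $|\partial U|-|\partial(U\cup W_i)|$. Since $U\cup W_i$ is exposed, this is at most $|\partial U|-\mu_\theta$. Thus
$$\mathbb E\operatorname{vol}K_m\le C\varepsilon^{d_m+\mu_\theta-|\partial U_m|}\log^n(2/\varepsilon). \tag{9}$$

Combining (7), (8) and (9) bounds $\Pr(\mathcal E_1\cap\dots\cap\mathcal E_m)$ by $C\log^n(2/\varepsilon)$ times $\varepsilon$ to the power
$$(r_0-d_0)-(r_m-d_m)+\mu_\theta-|\partial U_m|+1 .$$
By (4), this exponent equals $\mu_\theta-\mu+1$. ∎

### A.3 Theorems 1 and 3(a)

**Generic tilts.** Fix $z$ and set $\theta=0$. The derivative $a_{vw}$ equals $\xi_{vw}$ plus a function of the tilts on edges into nodes that precede $w$. So the map $\xi\mapsto a$ is triangular with unit diagonal, and it preserves volume. Integrating over the box of tilts gives, for each $\ell$,
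$$\iint\mathbf 1[a(0,z)\in\Omega_\varepsilon]\,(1+|z|)^\ell\,\bar p(z)\,dz\,d\xi\le C\operatorname{vol}\Omega_\varepsilon .$$
Multiply by $\varepsilon^{-s}$, where $0<s<\Delta+1$, and sum over $\varepsilon=2^{-k}$. The sum is finite by Lemma 3. So for almost every $\xi$, the inner integral is $O(\varepsilon^s)$. Using countably many pairs $(s,\ell)$, we obtain this for all $s$ and $\ell$ at once. Fix such a tilt. This choice does not depend on $f$.

We have $|a(\theta,z)-a(0,z)|\le C|\theta|$. By (6), $a(\theta,z)\in\Omega_\varepsilon$ then implies $a(0,z)\in\Omega_{\varepsilon+C|\theta|}$. Hence, for $|\theta|\le1$,
$$\mathbb E_\theta\big[(1+|z|)^\ell\,\mathbf 1[a\in\Omega_\varepsilon]\big]\le C(\varepsilon+|\theta|)^s. \tag{10}$$
At $\theta=0$, round $k$ therefore fails with probability $O(2^{-ks})$. This proves the claims about stopping.

**The coin scores.** For every $j\ge1$ and $\eta<1$, we have $|\chi^{(j)}|\le C\min(\chi,1-\chi)^\eta$. The probability $\pi_i$ of a given outcome of round $i$ is a product of at most $n^2$ coin probabilities. By Lemma 2(c), for each multi-index $\gamma$ in $(\theta,z)$ and each $q\ge1$,
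$$|\partial^\gamma\pi_i|\le C\varepsilon_i^{-|\gamma|}\,\pi_i^{1-1/q}.$$
In particular, all derivatives of $\pi_i$ vanish wherever $\pi_i$ does. A round has boundedly many outcomes. So $\partial^\gamma\pi_i/\pi_i$ has $L^q$ norm $O(\varepsilon_i^{-|\gamma|})$ over the coins.

Imagine that rounds $0,\dots,k$ are all played, whether or not one succeeds. They are independent given $z$. Expand $\partial^\gamma(\pi_0\cdots\pi_k)$ by assigning each differentiation to a round. Independence and Minkowski's inequality give
$$\left\|\frac{\partial^\gamma(\pi_0\cdots\pi_k)}{\pi_0\cdots\pi_k}\right\|_q\le C\Big(\sum_{i\le k}\varepsilon_i^{-1}\Big)^{|\gamma|}\le C\varepsilon_k^{-|\gamma|}. \tag{11}$$

**Moments.** The weight $H_j$ is a finite sum of products. Each product has one factor $\partial^\gamma\pi/\pi$, one factor $\partial^{\gamma'}p/p$, and at most $j$ components of $V$ or their derivatives. It contains at most $j$ differentiations in total.

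If the algorithm stops in round $k$, then the hypothesis of Lemma 2(b) holds at scale $\varepsilon_k$. If also $k\ge1$, then round $k-1$ failed, so $a\in\Omega_{C\varepsilon_k}$. Lemma 2(c), (10) and (11) now give
$$\mathbb E_\theta\big[|H_j|^q;\ \text{stop in round }k\big]\le C\varepsilon_k^{-2jq}(\varepsilon_k+|\theta|)^s. \tag{12}$$
At $\theta=0$ this is summable over $k$ when $2jq<s$. The moment bounds follow.

**One record of tosses.** Fix a record that ends with the algorithm stopping, together with its functions $\pi$ and $V$. By Lemma 2, $V$ is smooth near the closed support of $\pi$, and has bounded derivatives on that support.

Let $u=\mathcal D^j(p\pi)$, extended by zero. The functions $u$ and $uV$ are smooth. They and their derivatives are bounded by polynomial multiples of $\bar p$. For smooth compactly supported $f$, equation (1) and integration by parts give
$$\int f(y)\,u\,dz\ \Big|_{\theta=\theta_1}^{\theta=\theta_2}=\int_{\theta_1}^{\theta_2}\!\!\int f(y)\,\mathcal Du\,dz\,d\theta .$$
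Each side integrates $f$ against a finite signed measure. The two measures therefore agree, and the identity holds for every bounded Borel $f$.

Let $\Lambda_k(\theta)=\mathbb E_\theta[f(y);\ \text{stop in round }k]$. This is a finite sum over records. Since the identity above holds for all $j$, the function $\Lambda_k$ is smooth on $(-1,1)$. With (12), we obtain
$$\Lambda_k^{(j)}(\theta)=\mathbb E_\theta[f(y)H_j;\ \text{stop in round }k],\qquad|\Lambda_k^{(j)}(\theta)|\le C\varepsilon_k^{-2j}(\varepsilon_k+|\theta|)^s .$$

**Summing over rounds.** Choose $s$ with $2r<s<\min(\Delta+1,\,2r+2)$. For small $\theta\ne0$, choose $k_*$ with $|\theta|^{1/2}\le\varepsilon_{k_*}<2|\theta|^{1/2}$. We pass from $L_f(\theta)$ to the claimed polynomial in three steps.

1. Replace $L_f(\theta)$ by $\sum_{k\le k_*}\Lambda_k(\theta)$. By (10), the error is at most $C\varepsilon_{k_*}^s$.
2. Replace each of these $\Lambda_k$ by its Taylor polynomial of degree $r$. The error is at most $C|\theta|^{r+1}\sum_{k\le k_*}\varepsilon_k^{s-2r-2}$.
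3. Add the Taylor polynomials for $k>k_*$. The error is at most $C\sum_{j\le r}|\theta|^j\sum_{k>k_*}\varepsilon_k^{s-2j}$.

Each error is $O(|\theta|^{s/2})=o(|\theta|^r)$. Since $\sum_k\Lambda_k^{(j)}(0)=\mathbb E[f(y)H_j]$, this proves Theorem 3(a). The case $r=1$ completes the proof of Theorem 1. ∎

## Appendix B: Proofs of the Lower Bounds

We use Menger's theorem in the following form. In a directed graph, the largest number of vertex-disjoint paths from one vertex set to another equals the least size of a vertex set meeting all such paths. Put $\kappa=\Delta+1$.

### B.1 A Moving Boundary on Every Graph

**Lemma 4.** *There are $g^0$ and $\delta$ such that every instance as in Theorem 2 has the following property. There are a smooth function $\varphi$, with bounded derivatives of every positive order, and constants $\beta,c_0>0$, such that $T(\theta,z)=\varphi(y(\theta,z))$ satisfies*
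$$T(0,z)\ge0,\qquad\partial_\theta T\ge\beta,\qquad\Pr\nolimits_\theta\big(T(0,z)<t\big)\ge c_0t^{\kappa/2}$$
*for all $z$, all $|\theta|\le1$ and all $0<t\le1$.*

*Proof.* By Lemma 1, there is an exposed set $U$ with $|\partial U|=\mu_\theta$.

*Step 1: paths outside $U$.* Suppose a set of nodes outside $U$ meets every deterministic path from $S$ to $\partial U$ that avoids $U$. Every deterministic path from $S$ to $f$ begins with such a path, so the set is a screen. It leaks, because it is disjoint from $U$. It therefore has at least $\mu_\theta$ nodes.

By Menger's theorem, there are $\mu_\theta$ disjoint deterministic paths that avoid $U$ and join a set $S'\subseteq S$ to all of $\partial U$. Let $g^0$ copy values along these paths. Set $g^0_w=0$ at the other nodes of $D\setminus U$. Then $x_{\partial U}=z_{S'}$ under $g^0$.

*Step 2: paths inside $U$.* Take $\mu$ disjoint deterministic paths from $S$ to $Y$. From each, keep the segment that starts at its last node outside $U$. That node lies in $\partial U$.

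Take a path from $\theta$ through $U$ to $Y$. If it meets a segment, follow that segment from the first meeting point onward, and discard the segment. We obtain a path $Q$ from $\theta$ through $U$ to a node of $Y$, whose value we call $y_0$. At least $\mu-1$ segments remain, all disjoint from $Q$. We call them *rails*.

Let $y'$ be the vector of values at the ends of the rails. Let $I$ be the set of nodes of $\partial U$ at which no rail starts. Then $|I|\le\kappa$.

*Step 3: node functions on $U$.* Let $\psi(t)=\sqrt{1+t^2}$. Put $h_v=\psi$ for $v\in I$, and let $h_v$ be the identity for all other nodes, including $\theta$. For a small $\eta>0$ and $w\in U$, define
$$g_w^0=\begin{cases}\eta\sum_{v\in\mathrm{pa}(w)}h_v(x_v)&\text{if $w$ is on no rail},\\[1mm] x_{w^-}-\eta\sum_{v\in\mathrm{pa}(w)\setminus\{w^-\}}h_v(x_v)&\text{if $w$ follows $w^-$ on a rail}.\end{cases}$$

Now regard $(\theta,y',x_I)$ as given, and the remaining values on $U\cup\partial U$ as a vector $X$ of unknowns. Solve the equation of $w$ for $x_w$ in the first case, and for $x_{w^-}$ in the second. This assigns one equation to each unknown, and the system reads
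$$X=JX+\theta\,e_\theta+J'y'+\sum_{v\in I}\psi(x_v)\,e_v. \tag{13}$$
Here $J,J'$ are nonnegative matrices and $e_\theta,e_v$ are nonnegative vectors. In each equation, every variable involved other than the one solved for has a positive coefficient.

At $\eta=0$, the matrix $J$ copies values backward along the rails and is nilpotent. Fix $\eta$ so small that $J$ has spectral radius below $1$. Then $J$ is a contraction in a weighted maximum norm, and $(\mathrm{Id}-J)^{-1}=\sum_kJ^k$. The value $y_0$ is one of the unknowns, so
$$y_0=\Phi^0(\theta,y',x_I)=2\beta\theta+\langle\omega,y'\rangle+\sum_{v\in I}\beta_v\psi(x_v)$$
for some constants $\beta$, $\omega$ and $\beta_v\ge0$. The path $Q$ shows that $\beta>0$. Also, $\beta_v>0$ exactly when $x_v$ reaches $y_0$ through the dependencies of (13). Let $I'\subseteq I$ be the set of these nodes.

*Step 4: perturbation.* Passing from $g^0$ to $g$ adds one term to each equation of (13). That term involves only variables already in the equation, and its first two derivatives are $O(\delta)$. For small $\delta$, the system is still a contraction. It has a unique smooth solution, with bounded derivatives of every positive order.

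The unknowns that reach $y_0$ satisfy a closed subsystem. So $y_0=\Phi(\theta,y',x_{I'})$ does not involve the nodes of $I\setminus I'$. Differentiating the system twice shows that the first and second derivatives of $\Phi-\Phi^0$ are uniformly $O(\delta)$.

For small $\delta$, the derivative $\partial\Phi/\partial x_v$ has the sign of $x_v$ whenever $|x_v|\ge1$. On the cube $[-1,1]^{I'}$, the Hessian in $x_{I'}$ is uniformly positive definite. Hence $\Phi(0,y',\cdot)$ has a unique global minimizer $x^*(y')$, inside that cube. By the implicit function theorem, $x^*$ is smooth with bounded derivatives. If $I'$ is empty, there is nothing to minimize. Define
$$\zeta(y')=\Phi(0,y',x^*(y')),\qquad\varphi(y)=y_0-\zeta(y').$$
Then
$$0\le T(0,z)\le C\,|x_{I'}-x^*(y')|^2. \tag{14}$$

*Step 5: the boundary moves.* By Step 1, the Jacobian of $(\theta,z)\mapsto x_{\partial U}$ is within $O(\delta)$ of that of $(\theta,z)\mapsto z_{S'}$. Both $\nabla_{y'}\Phi$ and $\nabla\zeta$ equal $\omega+O(\delta)$. Therefore
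$$\partial_\theta T=\partial_\theta\Phi+(\nabla_{y'}\Phi-\nabla\zeta)\cdot\partial_\theta y'+\nabla_x\Phi\cdot\partial_\theta x_{I'}=2\beta+O(\delta).$$
This is at least $\beta$ for small $\delta$.

*Step 6: mass near the boundary.* Evaluate the deterministic nodes at $\theta=0$. For fixed $z_{S\setminus S'}$, the map $z_{S'}\mapsto x_{\partial U}$ is the identity plus a contraction, so it is a diffeomorphism. The map $x_{\partial U}\mapsto(y',x_I)$ is also a diffeomorphism, with inverse given by Step 4.

Thus $(y',x_I,z_{S\setminus S'})$ are global smooth coordinates on the noise space. In these coordinates, the law $p(\cdot\,;\theta)$ has a density bounded below on compact sets, uniformly for $|\theta|\le1$. By (14),
$$\Pr\nolimits_\theta\big(T(0,z)<t\big)\ge c_0t^{|I'|/2}\ge c_0t^{\kappa/2}.\qquad∎$$

Below we write $T_0=T(0,z)$.

### B.2 Nonexistence of Derivatives

Take $f=\mathbf 1[\varphi<0]$. By Lemma 4, $L_f(\theta)=0$ for $0\le\theta\le1$. For small $h>0$,
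$$L_f(-h)\ge\Pr\nolimits_{-h}(T_0<\beta h)\ge c_0h^{\kappa/2}.$$
The first fact forces any Taylor polynomial of $L_f$ to vanish. The second then rules out an expansion of order $r$ when $2r\ge\kappa$. This proves Theorem 2(a) and the first claim of Theorem 3(b). ∎

### B.3 Theorem 2(b)

Let $q=\kappa/2>1$. Suppose that an unbiased $N$-run estimator has $q$-th moments bounded uniformly over indicators.

**An envelope for the estimator.** Given the runs and the seed, let $G^*$ be the largest value of $|\hat G|$ over cost patterns in $\{0,1\}^N$ that assign equal costs to equal points $y^i$.

Choose $f$ at random by assigning independent fair bits to the dyadic cubes of side $2^{-j}$. Every pattern that is constant on these cubes appears with probability at least $2^{-N}$. Average the moment bound over $f$ and let $j\to\infty$. Monotone convergence gives $G^*\in L^q$.

The outputs for the costs $\mathbf 1_A$ and $0$ agree unless some $y^i$ lies in $A$. By unbiasedness and Hölder's inequality,
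$$|L'_{\mathbf 1_A}(0)|\le2\,\mathbb E\big[G^*;\ \text{some }y^i\in A\big]=o\big(\Pr(y\in A)^{1-1/q}\big)\quad\text{as }\Pr(y\in A)\to0. \tag{15}$$

**A differential inequality.** For $t\ge0$, let $L_t$ be the expected cost for $A=\{\varphi\le t\}$. Let $F(t)=\Pr(T_0\le t)$, so that $L_t(0)=F(t)$.

For small $h>0$, we have $L_t(h)\le F(t-\beta h)+O(h)$. Since $L_t$ is continuous at $0$, the law of $T_0$ has no atoms. So $F$ is continuous and $F(0)=0$. In the other direction, dominated convergence gives
$$L_t(-h)\ge\Pr\nolimits_{-h}(T_0\le t+\beta h)=F(t+\beta h)-h\,\mathbb E[\partial_\theta\log p;\ T_0\le t]+o(h).$$
The upper right Dini derivative of $F$ therefore satisfies
$$\beta\,D^+F(t)\le|L_t'(0)|+\mathbb E\big[|\partial_\theta\log p|;\ T_0\le t\big].$$
By (15) and Hölder's inequality, the right side is $o(F(t)^{1-1/q})$ as $t\downarrow0$. Hence $D^+(F^{1/q})(t)\to0$. Since $F^{1/q}$ is continuous and vanishes at $0$, we get $F(t)=o(t^q)$. Lemma 4 gives $F(t)\ge c_0t^q$, a contradiction. ∎

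### B.4 Moments in Theorem 3(b)

Suppose that $W\in L^q$ gives the $r$-th coefficient for every bounded cost, and that $2rq\ge\kappa$. For $0<t\le1$, take
$$f=\exp\big(-\max(\varphi,-1)/t\big).$$
Since $\partial_\theta T$ is bounded, $f(y)=e^{-T/t}$ for all $z$ when $\theta$ is near $0$. Differentiation under the integral gives
$$L_f^{(r)}(0)=\mathbb E\Big[e^{-T_0/t}\Big((-\partial_\theta T/t)^r+O\big(t^{1-r}(1+|z|)^C\big)\Big)\Big].$$

Let $Z=\mathbb Ee^{-T_0/t}$. Lemma 4 gives $Z\ge c_0t^{\kappa/2}$. Hölder's inequality with an exponent close to $1$ then gives
$$\mathbb E\big[e^{-T_0/t}(1+|z|)^C\big]\le CZt^{-1/2}.$$
So $|L_f^{(r)}(0)|\ge c_0Zt^{-r}$ for small $t$. On the other hand,
$$|\mathbb E[fW]|\le Z^{1-1/q}\,\big(\mathbb E[e^{-T_0/t}|W|^q]\big)^{1/q}.$$
Combining these bounds yields
$$\mathbb E\big[e^{-T_0/t}|W|^q\big]\ge c_0Zt^{-rq}.$$

If $\Pr(T_0=0)=0$, the left side tends to $0$ as $t\downarrow0$, while the right side stays bounded below. If $\Pr(T_0=0)>0$, the right side diverges while the left side stays bounded. Both cases are impossible. ∎

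## Appendix C: Hardness of Computing the Slack

We reduce from minimum vertex cover. Take an undirected graph with edges $e_1,\dots,e_m$, where $m\ge1$, and with cover number $\tau$. Give each vertex its own group of $m+1$ stochastic nodes.

Build $m$ layers of two deterministic nodes each. The nodes of layer $j$ correspond to the endpoints of $e_j$. Each reads the group of its vertex and both nodes of the previous layer. The first layer reads $\theta$ in place of a previous layer. A final node reads the last layer and is the only parent of the cost. Thus $\mu=1$.

A leaking screen leaves some path from $\theta$ to the cost untouched. It must contain the whole group of every vertex used by that path. These vertices cover all edges, so $\mu_\theta\ge(m+1)\tau$.

Conversely, take a minimum cover and a path that uses only its vertices. The groups of the cover, together with the $m$ layer nodes off the path, form a leaking screen. So $\mu_\theta\le(m+1)\tau+m$.

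It follows that $\tau=\lfloor(\Delta+1)/(m+1)\rfloor$, which proves Proposition 1. ∎
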